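# Beating one half for monotone submodular maximization with two matroid constraints

Claude

*Autonomous unpublished manuscript*

We study the maximization of a nonnegative monotone submodular function over the common independent sets of two matroids, a problem that contains MAX SAT with cardinality constraint. Since 2009 the best guarantee known in polynomial time has been $1/2-\varepsilon$. We give a deterministic polynomial-time algorithm, in the oracle model, with guarantee $1/2+10^{-8}$. The same bound holds for 2-exchange systems, and in particular for matchings and $b$-matchings in general graphs.

## 1 Introduction

An instance of our problem consists of a set $E$ of $n$ elements, two matroids on $E$ given by independence oracles, and a nonnegative function $f$ on the subsets of $E$ given by a value oracle. Write $f(A\mid B)=f(A\cup B)-f(B)$. The function is monotone and submodular, that is, $f(A\mid B)$ is nonnegative and does not increase when $B$ grows. A set is *feasible* if it is independent in both matroids. We seek a feasible set of maximum value.

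MAX SAT with at most $P$ true variables is of this form. The elements are the literals, and $f(S)$ is the weight of the clauses that contain a literal of $S$. One matroid forbids choosing a variable together with its negation, and the other allows at most $P$ positive literals. Sviridenko [16] obtained the ratio $1-e^{-1}$ for this problem. By Feige's theorem [6], no better ratio is possible even without negations, unless P = NP. So in this case adding the first matroid to the second costs nothing. It is natural to ask what a second matroid costs in general. Other special cases are maximum coverage over bipartite matchings, and the allocation of items to players who have monotone submodular utilities and individual matroid constraints.

For a single matroid the optimal ratio $1-e^{-1}$ is attained by the continuous greedy algorithm [3] and by non-oblivious local search [2, 10]. For two matroids the greedy algorithm gives $1/3$ [11]. Lee, Sviridenko and Vondrák [13] obtained $1/2-\varepsilon$ by local search along short alternating paths. Feldman, Naor, Schwartz and Ward [8] proved the same bound for 2-exchange systems.

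Later progress has concerned other versions of the question. These include the intersection of many matroids [9, 15], common bases [4], and fixed-parameter running time, in which $1-e^{-1}-\varepsilon$ can be reached [17]. As far as we know, no polynomial-time guarantee above $1/2$ was available for two matroids, even for coverage functions over bipartite matchings.

In this work we show that $1/2$ is not the threshold. We present a deterministic polynomial-time algorithm with guarantee $1/2+10^{-8}$ for every nonnegative monotone submodular function and every pair of matroids (Theorem 1). We then extend it to 2-exchange systems (Theorem 2). The gain is very small and the degree of the polynomial is very large, so the interest of the result is qualitative.

The idea is easiest to describe for clauses. The analysis in [13] compares the current solution with an optimal one along alternating paths. It is tight only if, for almost every satisfied clause, all the chosen elements that satisfy it lie on one path, so that a single exchange destroys them together. Cutting a path at one of these elements can separate the others. However, the element at the cut is then removed by two exchanges instead of one, which costs its marginal value.

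We create cheap places to cut. The algorithm keeps exchanging after it has reached half of the optimum, and it records the stage at which each element entered. If the value never rises appreciably above one half, then the surviving old elements become almost redundant given the youngest ones. At the same time some clauses are satisfied by three different old generations. We cut the paths at old elements so that no piece meets all three generations. Those clauses survive every exchange, and their weight exceeds the cost of the cuts.

Several ingredients are taken from earlier work. The decomposition in Lemma 2 is essentially that of [13]; see also [5]. Guiding local search by an auxiliary potential follows Filmus and Ward [10]. Buchbinder and Feldman [2] use a potential that evaluates $f$ on unions of parts of the solution. Weights that vary with time appear in distorted greedy algorithms [7, 12]. The new ingredients are the division by age, the cutting rule, and a potential that forces the generations to overlap.

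## 2 Potential function and approximation algorithm

Subtracting $f(\emptyset)$ from $f$, we may assume that $f(\emptyset)=0$. Fix

$$q=10^8,\qquad \delta=1/500,\qquad h=10^{-6}/n .$$

A *state* is a feasible set $S$ with a partition into four possibly empty classes $X_0,X_1,X_2,X_3$. Put $S_j=X_0\cup\dots\cup X_j$, so that $S_3=S$.

A *move* is a pair $(R,I)$ with $R\subseteq S$, $I\subseteq E\setminus(S\setminus R)$ and $|R|,|I|\le 2q$, such that $(S\setminus R)\cup I$ is feasible. To perform it *in stage $j$*, we delete the elements of $R$ from their classes and then put $I$ into $X_j$. A move may delete an element and insert it again. The empty move is allowed.

For a state define

$$B=f(X_0)-\sum_{j=1}^3\bigl(f(S_j)-f(X_j)\bigr), \tag{1}$$

$$\Psi=B-2\delta\bigl(f(X_0)+f(X_1)+f(X_2)\bigr),\qquad \Phi=f(S)+\delta\Psi . \tag{2}$$

Thus $B$ is positive when the oldest class has some value and each later class makes all its predecessors nearly redundant.

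We call $X_0,X_1,X_2,X_3,S_1,S_2,S_3$ the *tracked sets*, and we treat them as seven different objects even when some of them coincide. Expanding (2) gives $\Phi=2\delta f(S)+\sum_Z c_Zf(Z)$, where $Z$ runs over the tracked sets and

$$c_{S_3}=1-3\delta,\quad c_{X_3}=\delta,\quad c_{X_0}=c_{X_1}=c_{X_2}=\delta(1-2\delta),\quad c_{S_1}=c_{S_2}=-\delta .$$

In stage $j$ the tracked sets that receive the inserted elements are $X_j$ and the sets $S_i$ with $i\ge j$. We call them *open* and the others *closed*.

Let $(r_1,r_2,r_3)=(1/2,\ 1/8,\ 1/200)$. For $j=1,2,3$ let $N_j$ be the least integer with $(1-h)^{N_j}\le r_j$. Stage $j$ has $N_j$ steps. We number the steps of these three stages consecutively by $t=1,\dots,N$, where $N=N_1+N_2+N_3$. Put $\theta_Z(t)=1-2h$ if $Z$ is open at step $t$, and $\theta_Z(t)=1-h$ otherwise. For $0\le t\le N$ define

$$m_Z(t)=\prod_{s=t+1}^{N}\theta_Z(s),\qquad \Phi_t=2\delta f(S)+\sum_Z c_Z\,m_Z(t)\,f(Z). \tag{3}$$

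In particular $\Phi_N=\Phi$. The algorithm is as follows.

1. Start with the empty state. Make $20/h$ steps in stage 0, each time performing a move that maximizes the resulting value of $f(S)$.
2. For $t=1,\dots,N$ perform, in the stage of step $t$, a move that maximizes the resulting value of $\Phi_t$.
3. Make $10^6/h$ further steps in stage 3, each time performing a move that maximizes the resulting value of $\Phi$.
4. Output the best set $S$ encountered.

There are $O(n)$ steps, and each examines at most $(n+1)^{4q}$ moves. The coefficients in (3) are rational numbers of polynomial length. Hence the algorithm runs in polynomial time.

## 3 Analysis of the algorithm

### 3.1 Preliminaries

A *family* is a finite collection of moves $P=(R_P,I_P)$ with weights $w_P\ge0$. The *load* of an element $e$ is the total weight of the moves with $e\in R_P$. Its *cover* is the total weight of the moves with $e\in I_P$. For a set function $g$ put

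$$L_g(Z)=\sum_P w_P\bigl(g(Z)-g(Z\setminus R_P)\bigr).$$

**Lemma 1** *Let $g$ be monotone and submodular with $g(\emptyset)=0$.*

*(a) If every $I_P$ is contained in a set $O$ and every element of $O$ has cover at least $c$, then $\sum_Pw_P\,g(I_P)\ge c\,g(O)$.*

*(b) If every element of a set $U$ has load at most $\lambda$, then $\lambda g(Z)-L_g(Z)$ is a nondecreasing function of $Z\subseteq U$. In particular, $L_g(U)\le\lambda g(U)$.*

Part (a) and the last assertion of (b) are standard. For entropy functions, the monotonicity in (b) corresponds to a known property of dual total correlation; see [1].

*Proof.* (a) Order $O$, and let $a_e\ge0$ be the marginal value of $e$ with respect to its predecessors. Then $g(O)=\sum_{e\in O}a_e$, and submodularity gives $g(I_P)\ge\sum_{e\in I_P}a_e$. Take the weighted sum.

(b) Add an element $e\in U\setminus Z$ to $Z$. If $e\in R_P$, then $g(Z)-g(Z\setminus R_P)$ increases by $g(e\mid Z)$. Otherwise it changes by $g(e\mid Z)-g(e\mid Z\setminus R_P)\le0$. So $L_g$ increases by at most $\lambda g(e\mid Z)$. Finally, $\lambda g-L_g$ vanishes on the empty set. $\square$

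Let $S$ and $O$ be feasible. An *alternating sequence* is a cyclic sequence $(s_1,o_1,\dots,s_r,o_r)$, with indices modulo $r$. Each $s_i$ is an element of $S\setminus O$ or a blank, each $o_i$ is an element of $O\setminus S$ or a blank, and no element is repeated. For a set $J$ of indices put

$$R(J)=\{s_i,s_{i+1}: i\in J\},\qquad I(J)=\{o_i:i\in J\},$$

with blanks omitted.

**Lemma 2** *For any feasible $S$ and $O$ there is a finite collection of alternating sequences with nonnegative weights such that*

*(i) every element of $S\triangle O$ lies in sequences of total weight 1;*

*(ii) $(S\setminus R(J))\cup I(J)$ is feasible for every sequence and every set $J$ of its indices.*

*Proof.* Pad the smaller of $S$ and $O$ with new elements that are free in both matroids, so that $|S|=|O|$. The new elements will be the blanks. Form a digraph on $S\triangle O$. For $s\in S\setminus O$ and $o\in O\setminus S$, draw an arc $s\to o$ if $S-s+o$ is independent in the first matroid. Draw an arc $o\to s$ if it is independent in the second.

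We use two facts about the exchange graph of an independent set $S$ in one matroid, for a set $T$ with $|T|=|S|$ [14, Corollary 39.12a and Theorem 39.13]. If $T$ is independent, the graph has a perfect matching on $S\triangle T$. If the graph has exactly one perfect matching on $S\triangle T$, then $T$ is independent.

By the first fact, the vertices of our digraph can be partitioned into directed cycles. So there are weightings of the directed cycles that satisfy (i). Choose one of maximum total weight, and let $\gamma=(s_1,o_1,\dots,s_r,o_r)$ be a cycle of weight $w>0$. Its arcs form two matchings, $M_1=\{s_i\to o_i\}$ and $M_2=\{o_i\to s_{i+1}\}$.

We claim that $M_1$ is the only perfect matching on the vertices of $\gamma$ that uses arcs of the first kind. Suppose that $M'$ is another. The multigraph consisting of $M_1$, $M'$ and two copies of $M_2$ has all in-degrees and out-degrees equal to 2. An arc of $M'\setminus M_1$, together with part of $\gamma$, forms a cycle shorter than $\gamma$. The remaining arcs also split into directed cycles. There are $4r$ arcs and no cycle has more than $2r$, so we obtain at least three cycles in all. Replacing $\gamma$ by these cycles, each with weight $w/2$, preserves (i) and increases the total weight. This contradiction proves the claim. The same argument applies to $M_2$.

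Every part of a unique perfect matching is the unique perfect matching on its own vertices. By the second fact, $(S\setminus\{s_i:i\in J\})\cup\{o_i:i\in J\}$ is independent in the first matroid. Likewise $(S\setminus\{s_{i+1}:i\in J\})\cup\{o_i:i\in J\}$ is independent in the second. The set in (ii) is contained in both. $\square$

### 3.2 Two families of moves

From now on $O$ is an optimal solution. The following families are used only in the analysis.

**Lemma 3** *For every state there are families $\mathcal U$ and $\mathcal C$ with the following properties. In each of them the total weight is at most $n$, every $I_P$ is contained in $O$, and every element of $O$ has cover $1-1/q$. Moreover:*

*(a) In $\mathcal U$ every element has load at most 1.*

*(b) In $\mathcal C$ the elements of $X_3$ have load at most 1, and all other elements have load at most 2.*

*(c) The moves of $\mathcal C$ that remove an element of $X_0$ can be divided into subfamilies $\mathcal C_1$ and $\mathcal C_2$. For $j=1,2$, no move of $\mathcal C_j$ removes an element of $X_j$, and every element of $X_0$ has load at most 1 in $\mathcal C_j$.*

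*Proof.* Take the sequences of Lemma 2. To *cut at $s_i$* means to separate index $i-1$ from index $i$. Cuts divide the indices of a sequence into cyclic intervals, which we call *pieces*. With at most one cut there is a single piece. Within a sequence, an element $s_i$ belongs to $R(J)$ for at most two pieces $J$ if we cut at it, and for exactly one piece otherwise.

For $\mathcal U$ make no cuts. For $\mathcal C$ first cut at every element of $X_1\cup X_2$. Now each set $R(J)$ contains at most two elements of $X_1\cup X_2$, namely its ends. If $R(J)$ meets all of $X_0,X_1,X_2$, then one end lies in $X_1$ and the other in $X_2$. In that case make one more cut, at an arbitrary element of $R(J)\cap X_0$. One of the two new pieces avoids $X_1$ and receives type 1. The other avoids $X_2$ and receives type 2.

Any other piece that meets $X_0$ avoids $X_j$ for some $j\in\{1,2\}$, and it receives one such type $j$. Within a sequence, an element of $X_0$ now belongs to at most one piece of each type.

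It remains to shorten the pieces. Let $J$ be a piece of a sequence of weight $w$, and number its indices consecutively. For each $a\in\{0,\dots,q-1\}$ do the following. Discard the indices whose number is congruent to $a$ modulo $q$. The remaining indices form runs of length less than $q$. If $J$ is the whole sequence and its first and last indices both remain, unite the runs that contain them. For each resulting set $J'$ include the move $(R(J'),I(J'))$ with weight $w/q$, and give it the type of $J$, if any.

These pairs are moves, by Lemma 2(ii) and because $|R(J')|,|I(J')|\le2q$. For fixed $a$ the sets $R(J')$ are disjoint subsets of $R(J)$. Hence shortening increases no load, either in total or within a type. Each index is discarded for exactly one value of $a$, so the elements of $O\setminus S$ have cover $1-1/q$.

For each $e\in S\cap O$ add to both families the move $(\{e\},\{e\})$ with weight $1-1/q$. Give it type 1 if $e\in X_0$. Finally, delete all moves with $I_P=\emptyset$. The total weight is then at most the sum of the covers, which is at most $n$. $\square$

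For the family $\mathcal U$, Lemma 1 gives $L_f(S)\le f(S)$, which is the inequality behind the ratio $1/2$. The next lemma improves on it whenever $B>0$.

**Lemma 4** *The family $\mathcal C$ satisfies $L_f(S)\le f(S)-B$.*

*Proof.* For a move that removes $R$, put $R_0=R\cap X_0$, $R_3=R\cap X_3$ and $R_{12}=R\cap(X_1\cup X_2)$. Restoring these sets in this order gives

$$f(S)-f(S\setminus R)=f(R_0\mid S\setminus R)+f\bigl(R_3\mid (S\setminus R)\cup R_0\bigr)+f(R_{12}\mid S\setminus R_{12}).$$

We bound the weighted sum of each term by Lemma 1(b).

The first term vanishes outside $\mathcal C_1\cup\mathcal C_2$. For a move of $\mathcal C_j$, the set $S\setminus R$ contains $X_j\cup(X_0\setminus R)$. So the term is at most $g(X_0)-g(X_0\setminus R)$, where $g=f(\cdot\mid X_j)$. By Lemma 3(c), its weighted sum over $\mathcal C_j$ is at most $f(X_0\mid X_j)$. By monotonicity this is at most $f(S_j)-f(X_j)$.

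The second term is at most $g(X_3)-g(X_3\setminus R)$, where $g=f(\cdot\mid X_0)$. Its weighted sum is at most $f(X_3\mid X_0)$.

The third term equals $g(X_1\cup X_2)-g((X_1\cup X_2)\setminus R)$, where $g=f(\cdot\mid X_0\cup X_3)$. Its weighted sum is at most $2\bigl(f(S)-f(X_0\cup X_3)\bigr)$.

The last two bounds add up to

$$\bigl(f(S)-f(X_0)\bigr)+\bigl(f(S)-f(X_0\cup X_3)\bigr)\le f(S)-f(X_0)+\bigl(f(S_3)-f(X_3)\bigr).$$

Adding the bounds for $\mathcal C_1$ and $\mathcal C_2$ and comparing with (1) completes the proof. $\square$

### 3.3 Evaluation of the potential

The case $f(O)=0$ is trivial. Since scaling $f$ does not affect the algorithm, we may assume that

$$(1-1/q)f(O)=1. \tag{4}$$

Either family of Lemma 3 defines a *random move*: perform $P$ with probability $hw_P$, and perform the empty move with the remaining probability. This is possible because $hn\le1$. At every step, the move chosen by the algorithm gives the quantity being maximized at least the expected value that a random move gives it.

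Let $Z'$ denote a tracked set $Z$ after the random move. If $Z$ is closed, then $Z'=Z\setminus R_P$, and so

$$\mathbb E f(Z')=f(Z)-hL_f(Z). \tag{5}$$

If $Z$ is open, then $Z'=(Z\setminus R_P)\cup I_P$, and submodularity gives $f(Z')\ge f(Z\setminus R_P)+f(I_P\mid Z)$. By Lemma 1(a) and (4),

$$\sum_Pw_P\,f(I_P\mid Z)\ge(1-1/q)f(O\mid Z)\ge1-f(Z).$$

Hence for an open set

$$\mathbb E f(Z')\ge f(Z)+h\bigl(1-f(Z)-L_f(Z)\bigr). \tag{6}$$

Put $\eta=2\cdot10^{-8}$.

**Lemma 5** *Suppose that $f(S)\le1/2+\eta$ throughout part 2 of the algorithm. Then at the end of part 2 we have $\Phi\ge1/2+2.5\cdot10^{-8}$.*

*Proof.* We use only the family $\mathcal U$. By Lemma 1(b), the function $D(Z)=f(Z)-L_f(Z)$ satisfies

$$0\le D(Z)\le D(S)\qquad\text{for all }Z\subseteq S. \tag{7}$$

*The initial value.* By (6) and (7), each step of part 1 replaces $f(S)$ by at least $(1-2h)f(S)+h$. So part 1 ends with $f(S)\ge(1-e^{-40})/2$. At this moment $X_0=S_1=S_2=S_3=S$, and the other tracked sets are empty. Therefore $\Phi_0=\kappa f(S)$, where

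$$\kappa=2\delta+\sum_{Z\in\{X_0,S_1,S_2,S_3\}}c_Z\,m_Z(0)\in[0,1].$$

It follows that $\Phi_0\ge\kappa/2-10^{-17}$.

*One step.* Consider step $t$ of part 2. Let $\chi_Z(t)$ be 1 if $Z$ is open and 0 otherwise. Define the *excess* $e_Z$ by

$$\mathbb E f(Z')=\theta_Z(t)f(Z)+h\chi_Z(t)+he_Z .$$

By (5) and (6), $e_Z=D(Z)$ for closed sets and $e_Z\ge D(Z)$ for open sets. So every excess is nonnegative.

For $i=1,2$ we also have $e_{S_i}\le e_{S_3}$. Indeed, if $S_i$ is open, it coincides with $S_3$ both before and after the move. If it is closed, then (7) gives $e_{S_i}=D(S_i)\le D(S)\le e_{S_3}$.

We have $m_Z(t)\theta_Z(t)=m_Z(t-1)$. Hence the expectation of $\Phi_t$ after the random move, minus $\Phi_{t-1}$ before it, equals

$$2\delta h\bigl(1-2f(S)\bigr)+h\sum_Zc_Zm_Z(t)\chi_Z(t)+h\Bigl(2\delta e_{S_3}+\sum_Zc_Zm_Z(t)e_Z\Bigr).$$

The last bracket is nonnegative, because $0\le m_Z(t)\le1$ and the only negative coefficients are $c_{S_1}=c_{S_2}=-\delta$. The first term is at least $-4\delta\eta h$ by assumption. Thus, along the run of the algorithm,

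$$\Phi_t-\Phi_{t-1}\ge h\sum_Zc_Zm_Z(t)\chi_Z(t)-4\delta\eta h. \tag{8}$$

*Summation.* Put $u_Z(0)=1/2$ for $Z\in\{X_0,S_1,S_2,S_3\}$ and $u_Z(0)=0$ for the other tracked sets. Define

$$u_Z(t)=\theta_Z(t)u_Z(t-1)+h\chi_Z(t),\qquad \Phi_t^*=\delta+\sum_Zc_Zm_Z(t)u_Z(t).$$

Then $\Phi_0^*=\kappa/2$, and $\Phi_t^*-\Phi_{t-1}^*$ is the first term on the right of (8). Consequently

$$\Phi_N\ge\Phi_N^*-4\delta\eta hN-10^{-17}. \tag{9}$$

Let $\rho_j=(1-h)^{N_j}$ and $\sigma_j=(1-2h)^{N_j}$. Then $(1-h)r_j\le\rho_j\le r_j$ and $\sigma_j\le\rho_j^2$. During stage $j$, the value $u_Z$ is multiplied by $\rho_j$ if $Z$ is closed. If $Z$ is open, the difference $1/2-u_Z$ is multiplied by $\sigma_j$. At $t=N$ this gives

$$u_{S_3}=\frac12,\qquad u_{S_2}=\frac{\rho_3}2,\qquad u_{S_1}=\frac{\rho_2\rho_3}2,\qquad u_{X_0}=\frac{\rho_1\rho_2\rho_3}2,$$

$$u_{X_j}=(1-\sigma_j)u_{S_j}\qquad(j=1,2,3).$$

So $\Phi_N^*=1/2+\delta\Psi^*$, where $\Psi^*$ is obtained from $\Psi$ by substituting $u_Z$ for $f(Z)$. From (1) and (2),

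$$\Psi^*\ge\frac{\rho_3}2\Bigl(\rho_2(\rho_1-\rho_1^2)-\rho_2^2-2\delta(1+\rho_2+\rho_1\rho_2)-\rho_3\Bigr).$$

Since $h\le10^{-6}$, we have

$$\rho_2(\rho_1-\rho_1^2)-\rho_2^2=\frac1{64}-\Bigl(\frac18-\rho_2\Bigr)^2-\rho_2\Bigl(\frac12-\rho_1\Bigr)^2>0.0156 .$$

Also $2\delta(1+\rho_2+\rho_1\rho_2)\le0.004\cdot19/16<0.0048$ and $0.00499<\rho_3\le0.005$. Therefore

$$\Psi^*>\tfrac12\cdot0.00499\cdot0.0058>1.4\cdot10^{-5},$$

and $\Phi_N^*>1/2+2.8\cdot10^{-8}$.

Finally, $e^{-hN}\ge\rho_1\rho_2\rho_3\ge(1-h)^3/3200$, so $hN<8.1$ and $4\delta\eta hN<1.3\cdot10^{-9}$. The lemma now follows from (9). $\square$

**Theorem 1** *For every nonnegative monotone submodular function and every pair of matroids, given by oracles, the algorithm runs in deterministic polynomial time and returns a common independent set of value at least $(1/2+10^{-8})f(O)$.*

*Proof.* Suppose that every set encountered has $f(S)\le1/2+\eta$. During part 3 the potential $\Phi$ never decreases, because the empty move is available. By Lemma 5, every state of part 3 therefore satisfies

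$$\Psi=\frac{\Phi-f(S)}{\delta}\ge500\cdot0.5\cdot10^{-8}=2.5\cdot10^{-6}. \tag{10}$$

Apply to such a state the random move defined by $\mathcal C$, and write $\Delta$ for an expected change divided by $h$. The sets $S_3$ and $X_3$ are open. By (6) and Lemma 4,

$$\Delta f(S)\ge1-2f(S)+B .$$

By (5), (6), Lemma 1(b) and Lemma 3(b),

$$\Delta f(X_3)\ge1-2f(X_3)\ge1-2f(S),\qquad \Delta f(X_j)\ge-2f(X_j)\quad(j=0,1,2).$$

The sets $S_1$ and $S_2$ only lose elements, so $\Delta f(S_1)\le0$ and $\Delta f(S_2)\le0$.

Put $F=f(X_0)+f(X_1)+f(X_2)$. Then

$$\Phi=(1-\delta)f(S)+\delta f(X_3)+\delta(1-2\delta)F-\delta f(S_1)-\delta f(S_2),$$

and hence

$$\begin{aligned}
\Delta\Phi&\ge1-2f(S)+(1-\delta)B-2\delta(1-2\delta)F\\
&\ge1-2f(S)+(1-\delta)\Psi&&\text{by (2) and }F\ge0\\
&\ge-4\cdot10^{-8}+0.998\cdot2.5\cdot10^{-6}&&\text{by (10)}\\
&>2\cdot10^{-6}.
\end{aligned}$$

So each of the $10^6/h$ steps of part 3 raises $\Phi$ by more than $2\cdot10^{-6}h$, and at the end $\Phi>2$. On the other hand, $\Psi\le B\le f(X_0)\le f(S)$, which gives $\Phi\le(1+\delta)f(S)<1$. This is a contradiction.

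Thus some set encountered has value greater than $1/2+\eta$. By (4), the value of the output exceeds

$$(1/2+2\cdot10^{-8})(1-10^{-8})f(O)\ge(1/2+10^{-8})f(O).\qquad\square$$

## 4 Matchings and 2-exchange systems

The matroids entered the analysis only through Lemma 2. We now verify that lemma for a second class of constraints.

A nonempty family of feasible sets, closed under taking subsets, is a *2-exchange system* [8] if for any two feasible sets $S$ and $O$ there is a bipartite graph between $S\setminus O$ and $O\setminus S$ with the following two properties. All its degrees are at most 2. For every $I\subseteq O\setminus S$, deleting the neighbours of $I$ from $S$ and adding $I$ gives a feasible set.

The $b$-matchings of a loopless graph form such a system [8]. At each vertex, pair as many edges of $S\setminus O$ as possible with edges of $O\setminus S$. Every edge gets at most two partners. After an exchange, the degree of a vertex is at most the larger of its degrees in $S$ and in $O$.

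**Theorem 2** *For every nonnegative monotone submodular function and every 2-exchange system, given by oracles, the algorithm runs in deterministic polynomial time and has performance guarantee $1/2+10^{-8}$. In particular, this holds for matchings and $b$-matchings in general graphs.*

*Proof.* The components of the bipartite graph are even cycles and paths, where an isolated vertex counts as a path. Each cycle is an alternating sequence. For a path, put a blank in front if it begins in $O\setminus S$, put a blank at the end if it ends in $S\setminus O$, and read the result cyclically.

Give every sequence weight 1. Then (i) of Lemma 2 holds. All neighbours of $o_i$ lie in $\{s_i,s_{i+1}\}$, and subsets of feasible sets are feasible, so (ii) holds as well. The rest of Section 3 applies without change. $\square$

## 5 Discussion

We have shown that monotone submodular maximization over two matroids, and over matchings, has an approximation threshold strictly above $1/2$. We have not determined this threshold. The best upper bound we know is still $1-e^{-1}$, which comes from the cardinality constraint [6].

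Our constant is small mainly because of the nested estimates in (1). The part of $X_0$ that a class $X_j$ fails to make redundant is bounded there by the corresponding part of all earlier classes. This forces each stage to be considerably longer than the one before. For coverage functions, and hence for MAX SAT objectives, a potential can be assigned to each clause separately, and we expect this to give a much larger gain.

The main question left open is whether the ratio $1-e^{-1}$, which Sviridenko obtained for one particular pair of matroids, can be approached in polynomial time for every pair. We do not know the answer even for maximum coverage over bipartite matchings.
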